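\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newcommand{\Ps}{\hat{\Psi}}
\newcommand{\uc}{\bar c}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}

\begin{document}
\title{Nearly tight runtime lower bounds for approximate best response dynamics in weighted congestion games of fixed degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how long approximate best response dynamics can take, from a worst-case initial profile, in weighted congestion games. The games have $N$ players, $E$ resources, weights in $[1,W]$, and polynomial latencies of degree at most $d$ whose positive coefficients differ by a factor of at most $A$. For fixed degree and accuracy, \citet{Ren2022} bounded the runtimes of two such dynamics, up to logarithmic factors, by $O(R)$ with $R=E\cdot A\cdot(N\cdot W)^{d+1}$, and by $O(N\cdot W^{d+1})$ in symmetric games. We show that all these exponents are optimal, whichever rule selects the moving player. For every fixed $\eta>0$, we construct games that force $R^{1-\eta}$ steps when $N$ and $E$ exceed a constant multiple of $\log(2R)$, and symmetric games that force $N\cdot W^{d+1-\eta}$ steps when $W$ is large and $N$ exceeds a constant multiple of $\log W$. In particular, $N^{d+1-\eta}$ steps may be necessary even when all weights are $1$ and all latencies are $x^d$.
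\end{abstract}

\tableofcontents

\section{Introduction}

In a \emph{congestion game} (\citet{Rosenthal1973}), selfish players choose sets of resources, and a resource becomes slower as its load grows. Pure Nash equilibria are hard to compute (\citet{Fabrikant2004}), and they may fail to exist when players have weights. One therefore looks for an \emph{$\alpha$-approximate} pure Nash equilibrium, in which nobody can reduce her cost by a factor larger than $\alpha$. The simplest method is an \emph{$\alpha$ best response dynamic}: as long as some players can gain such a factor, select one of them and let her play a best response.

\citet{Ren2022} analyzed two algorithms of this kind for polynomial latencies of degree at most $d$ and weights in $[1,W]$. The first uses $\alpha=\frac1{1-\epsilon}$ on the $\Ps$-game of \citet{Caragiannis2015}. The second uses $\alpha=\frac{\rho}{1-\epsilon}$ with $\rho=\frac{2W(d+1)}{2W+d+1}$ on the game itself. Both start from an arbitrary profile. For fixed $d$ and $\epsilon$, their Theorems~3--6 bound the number of iterations by
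\begin{align}
&O\big(N\cdot W^{d+1}\cdot\log(N\cdot c_{\max})\big)&&\text{if all players have the same strategy set,}\label{eq:ubsym}\\
&O\big(E\cdot A\cdot N^{d+1}\cdot W^{d+1}\cdot\log(N\cdot c_{\max})\big)&&\text{in general.}\label{eq:ubgen}
\end{align}
Here $N$ and $E$ count the players and resources, $A$ bounds the ratio of two positive latency coefficients, and $c_{\max}$ is the largest cost of a player.

These bounds look pessimistic. For instance, \eqref{eq:ubgen} in effect divides the largest conceivable potential by the smallest conceivable improvement. One might expect a finer analysis, or a better choice of the moving player, to remove $d$ from the exponent of $N$. We prove that neither can lower any exponent in \eqref{eq:ubsym} or \eqref{eq:ubgen}.

\subsection{Our contribution}

Fix $d\ge1$ and $\epsilon,\eta\in(0,1)$, and let $\alpha\in[\frac1{1-\epsilon},\frac{d+1}{1-\epsilon}]$. This interval contains the thresholds of both algorithms. Our lower bounds hold for every selection rule, and we prove them both for games and for $\Ps$-games.

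For a common strategy set, we construct instances that force $N\cdot W^{d+1-\eta}$ iterations whenever $W\ge C$ and $N\ge C\log W$, where $C$ depends only on $d,\epsilon,\eta$; see Theorem~\ref{th:sym}. On these instances \eqref{eq:ubsym} is tight up to a factor $O(W^\eta\log(NW))$. With $W=2^{\Theta(N)}$ the runtime is exponential in $N$, already for affine latencies. So the polynomial convergence that \citet{Chien2011} proved for symmetric unweighted games does not extend to arbitrary weights.

For arbitrary strategy sets, put $R=E\cdot A\cdot(NW)^{d+1}$. We construct instances that force $R^{1-\eta}$ iterations whenever $\min\{N,E\}\ge C\log(2R)$; see Theorem~\ref{th:gen}. The four parameters are otherwise unrelated, and \eqref{eq:ubgen} is $O(R\log R)$ on these instances. The case $A=W=1$ gives unweighted games with $O(\log N)$ identical resources that need almost $N^{d+1}$ iterations. Hence no selection rule has a runtime of the form $f(d,A,W,\epsilon)\cdot(NE)^{O(1)}$; see Corollary~\ref{cor}.

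Both results come from one construction, a counter in a large base $m$, which has to overcome two difficulties. First, tight exponents require that a new digit, which multiplies the runtime by $m$, multiply the total cost by only $m^{1+o(1)}$. Second, when $A=W=1$, a large latency requires many users, and one user hardly affects it. Signals must then be carried by crowds whose members move one at a time, and the selection rule may interrupt a crowd halfway.

Our instances depend on $\alpha$, come with a prescribed initial profile, and involve very large constants. The results concern dynamics with a single threshold. They are not hardness results for arbitrary algorithms.

\subsection{Related work}

\citet{Fabrikant2004} and \citet{Ackermann2008} established PLS-completeness and exponentially long improvement sequences for exact equilibria. \citet{EvenDar2007} studied how weights and selection rules affect convergence in load balancing. For approximate equilibria, \citet{Chien2011} proved fast convergence in symmetric unweighted games whose latencies have bounded jumps.

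The closest earlier lower bound is due to \citet{Skopalik2008}. They constructed asymmetric unweighted games with bounded jumps in which every sequence of approximate improvement moves from a given profile to an approximate equilibrium is exponentially long. By Rosenthal's potential argument, the latency values in such games must span an exponential range. These examples therefore say nothing about bounded $A$ and $d$, and they do not treat symmetric games. We know of no earlier lower bound that matches the exponents in \eqref{eq:ubsym} or \eqref{eq:ubgen}.

The second algorithm of \citet{Ren2022} rests on the approximate potential of \citet{Christodoulou2019}. A different line of work obtains runtimes polynomial in the input length for fixed $d$, at the price of ratios $d^{O(d)}$; see \citet{Caragiannis2011,Caragiannis2015} and \citet{Giannakopoulos2022}. Those algorithms work in phases with two thresholds, and our results do not apply to them.

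We borrow several ideas. Simulating circuits by players on geometrically scaled resources goes back to \citet{Skopalik2008}, and \citet{Christodoulou2023} did so with monomial latencies. Private resources were used to symmetrize a game by \citet{Fabrikant2004}. Our digits communicate by requests and acknowledgements, as is customary in asynchronous circuits; see, e.g., \citet{Sutherland1989}.

\subsection{Outline of the paper}

Section~\ref{se:model} fixes the model. Section~\ref{se:main} builds the counter and derives the two lower bounds from it. Section~\ref{se:summary} concludes. All lemmas are proved in the appendix.

\section{Model and Preliminaries}\label{se:model}

\subsection{Weighted congestion games}

A \emph{weighted congestion game} $\Gamma$ has $N$ players and $E$ resources. Player $u$ has a weight $w_u>0$ and a set $\Sigma_u$ of strategies, each a nonempty set of resources. The game is \emph{symmetric} if all sets $\Sigma_u$ coincide. In a profile $S=(s_u)_u$, resource $e$ has load $x_e(S)=\sum_{u:\,e\in s_u}w_u$ and latency $c_e(x_e(S))$, and player $u$ has cost $c_u(S)=w_u\sum_{e\in s_u}c_e(x_e(S))$. We use the assumptions of \citet{Ren2022}.

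\begin{condition}\label{con:w}
All weights lie in $[1,W]$.
\end{condition}

\begin{condition}\label{con:c}
Every latency is a nonzero polynomial $c_e(x)=\sum_{k=0}^da_{e,k}x^k$ with nonnegative coefficients. Any two positive coefficients in the game have ratio at most $A$.
\end{condition}

Given $S$, the \emph{unit cost} of a strategy $s\in\Sigma_u$ is $\uc_u(s)=c_u(s,S_{-u})/w_u$. A \emph{best response} minimizes it. A strategy $s$ is an \emph{$\alpha$-move} of $u$ if $\uc_u(s_u)>\alpha\cdot\uc_u(s)$. A profile without $\alpha$-moves is an \emph{$\alpha$-approximate pure Nash equilibrium}, or \emph{$\alpha$-equilibrium} for short.

\subsection{$\Ps$-games}

For a multi-set $U=\{w_1,\dots,w_n\}$, put
\[
\Ps_k(U)=k!\sum_{r_1+\dots+r_n=k}w_1^{r_1}\cdots w_n^{r_n},
\]
where the $r_i$ are nonnegative integers. Thus $\Ps_0=1$, and $\Ps_k(\emptyset)=0$ for $k\ge1$.

\begin{definition}[$\Ps$-game, \citet{Caragiannis2015}]
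The $\Ps$-game $\hat\Gamma$ arises from $\Gamma$ by giving resource $e$ the latency $\hat c_e(U)=\sum_ka_{e,k}\Ps_k(U)$, where $U$ is the multi-set of weights of its users.
\end{definition}

The two games are close when individual players are small.

\begin{lemma}\label{le:psi}
Let $\bar x,\theta>0$. If $U$ has sum $x\le\bar x$ and all its elements are at most $\theta\bar x$, then
\[
0\le\hat c_e(U)-c_e(x)\le\big((1+d\theta)^d-1\big)\cdot c_e(\bar x).
\]
\end{lemma}

\subsection{Best response dynamics and their runtimes}

In an \emph{$\alpha$-step}, one player switches to a best response that is an $\alpha$-move. An \emph{$\alpha$-run} is a sequence of $\alpha$-steps. Let $T_\alpha(\Gamma,S^{(0)})$ be the length of a \emph{shortest} $\alpha$-run from $S^{(0)}$ to an $\alpha$-equilibrium, or $\infty$ if there is none. It bounds from below the runtime of every selection rule, deterministic or randomized.

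From now on $d\ge1$ and $\epsilon\in(0,1)$ are fixed, logarithms are binary, and
\begin{equation}\label{eq:alpha}
\frac1{1-\epsilon}\le\alpha\le\frac{d+1}{1-\epsilon}.
\end{equation}
Every $\alpha>1$ satisfies \eqref{eq:alpha} for some $\epsilon$. As $1\le\rho\le d+1$, both algorithms of \citet{Ren2022} perform $\alpha$-runs with $\alpha$ in this range. We put $\delta=\frac{\epsilon(1-\epsilon)}{48(d+1)}$, so that
\begin{equation}\label{eq:delta}
48\alpha\delta\le1,\qquad4\alpha\delta\le\alpha-1,\qquad(1-\delta)^d\ge\tfrac34 .
\end{equation}

\section{Lower bounds for $\alpha$ best response dynamics}\label{se:main}

\subsection{Counter games}\label{se:counter}

A resource that lies in both strategies of a player does not affect which of them she prefers. It does affect their cost \emph{ratio}, so its latency can block an $\alpha$-move. Moreover, her move leaves the load of this resource unchanged. A light crowd can thus release a heavier one without feeling any reaction, much as a small domino topples a larger one.

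Each level of our counter is a ring of such dominoes, divided into six blocks of $m$ stages each. Pointers raise the cost of being off in one block and reset the opposite block. A stage begins with a tiny domino, which waits until the level below has finished a block. It ends with dominoes heavy enough to advance the pointers of that level. One stage of a level therefore costs $m$ stages of the level below.

\subsubsection{The construction}

The parameters are integers $g\ge64$, $h\ge4$, $L\ge1$, $\beta\ge1$ and positive reals $\tau,M_0,V_0$. Put $m=2^h$ and $Q=mh$.

\begin{condition}\label{con:par}
$\beta\le Q$, $\ \tau\le Q^2$, and $\beta\tau\ge g^{14}Q$.
\end{condition}

Since $Q^3\le64^h\le g^h$, this implies
\begin{equation}\label{eq:par}
\tau\ge g^{14},\qquad\beta\le g^h,\qquad m\tau\le g^h .
\end{equation}
For each \emph{level} $\ell=0,\dots,L$, let
\[
M_\ell=\beta^\ell M_0,\qquad B_\ell=g^{-2}M_\ell,\qquad V_\ell=\tau^\ell V_0,\qquad V'_\ell=g^{-6}\tau V_\ell .
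\]
We describe the game in terms of \emph{groups}. A group is a set of players with the same strategies and a prescribed total weight, its \emph{mass}. Its members move independently. Each group also has a \emph{base cost}, which fixes the scale of its unit costs.

\begin{description}
\item[C1. Dominoes.] Level $\ell$ has dominoes $X=(\ell,n)$, where the integer $n$ is read modulo $6Q$. If $n=ih+k$ with $1\le k\le h$, then $X$ has \emph{position} $k$ in \emph{stage} $i$. If $jQ<n\le(j+1)Q$, then $X$ lies in \emph{block} $j$. Stages are read modulo $6m$ and blocks modulo $6$. Put
\[
\mu_X=g^{k-h}M_\ell,\qquad\sigma_X=g^{k-h-4}V_\ell .
\]
The domino consists of $g^7$ groups of mass $g^{-7}\mu_X$ and base cost $V_\ell$, arranged in $g^2$ \emph{bundles} of $g^5$ groups. Each group has two strategies, called $\off$ and $\on$. We write $z_{\ell,n}$ for the fraction of the mass of $X$ that is on.

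\item[C2. Pointers.] Level $\ell$ has $\beta$ pointers. Each is one group of mass $B_\ell$ and base cost $V'_\ell$. For $\ell<L$, its strategies are indexed by the integers modulo $6m$. For $\ell=L$, it has only strategy $0$. We write $\pi_P(j)$ for the fraction of the mass of pointer $P$ on strategies $i\equiv j\pmod6$. Each domino is \emph{served} by one pointer of its level, so that every pointer serves between $1$ and $2Q/\beta$ dominoes of every block. This is possible as $\beta\le Q$.

\item[C3. Inputs.] An input of a domino is a triple $(Y,s,\lambda)$ of another domino, a state $s\in\{\off,\on\}$ and a coefficient. Its \emph{value} is the fraction of the mass of $Y$ in state $s$. The domino $X=(\ell,n)$ with $n=ih+k$ has the following inputs.
\begin{center}
\begin{tabular}{lllll}
name & $Y$ & $s$ & $\lambda$ & present\\ \hline
predecessor & $(\ell,n-1)$ & $\off$ & $1/\delta$ & unless $X$ is first in its block\\
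opposite & $(\ell,n+3Q)$ & $\on$ & $1/\delta$ & always\\
acknowledgement & $(\ell-1,(i+1)Q)$ & $\off$ & $1/\delta$ & if $k=1$ and $\ell\ge1$\\
successor & $(\ell,n+1)$ & $\off$ & $3$ & if $k=1$
\end{tabular}
\end{center}
Let $D_X$ be the sum of the values of its inputs of the first three kinds. The \emph{guard} of $X$ is
\[
G_X=\begin{cases}D_X/\delta-3z_{\ell,n+1}&\text{if }k=1,\\ D_X/\delta&\text{if }k>1.\end{cases}
\]
\end{description}

A small guard will allow $X$ to switch on. The successor input lets a stage that is under way complete itself, even if the dominoes that released it were interrupted. Every input satisfies $\mu_X\le g\mu_Y$; for acknowledgements this follows from $\beta\le g^h$. The strategies consist of four kinds of resources.

\begin{description}
\item[R1. Wires.] For each input $(Y,s,\lambda)$ of $X$ and each bundle of $Y$, there is a resource with latency
\[
\frac{\lambda\sigma_Xg}{d}\cdot\Big(\frac{g\mu_Y-\mu_X+x}{g\mu_Y}\Big)^d .
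\]
It lies in both strategies of all groups of $X$, and in strategy $s$ of the groups in the bundle. We call $\lambda\sigma_Xg/d$ its \emph{idle latency}.

\item[R2. Controls.] Let $X$ lie in block $j$ of level $\ell$ and be served by $P$. Each group of $X$ has two control resources. The first has latency $(\alpha-1)(V_\ell+\sigma_X/4)(x/B_\ell)^d$. It lies in strategy $\off$ of the group and in the strategies $i\equiv j\pmod6$ of $P$. The second has latency $\alpha V_\ell(x/B_\ell)^d$. It lies in strategy $\on$ of the group and in the strategies $i\equiv j+3\pmod6$ of $P$.

\item[R3. Penalties.] For each $\ell<L$ and each $i$ modulo $6m$, a resource $o_{\ell,i}$ lies in strategy $\off$ of all groups of $(\ell+1,ih-1)$, and a resource $r_{\ell,i}$ lies in strategy $\on$ of all groups of $(\ell+1,ih)$. Each has latency $2\alpha V'_\ell(x/\mu_Y)^d$, where $Y$ is its domino. Strategy $i$ of every pointer of level $\ell$ contains $o_{\ell,i}$, $r_{\ell,i+1}$ and $r_{\ell,i+m}$.

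\item[R4. Pads.] Each strategy of each group has a resource of its own with constant latency. For a pointer of level $\ell$, the constant is $V'_\ell$. For a domino $X$ of level $\ell$, it is $V_\ell$ minus the idle latencies of all wires in the strategy, minus a further $3\sigma_X$ if $X$ has position $1$.
\end{description}

The \emph{maximum load} of a resource is the total mass of the groups that have it in some strategy. We allow small errors in the costs, which will let us cover $\Ps$-games and identical latencies.

\begin{definition}[Counter game]\label{de:counter}
Divide every group into finitely many players in an arbitrary way, and call the unit costs given by R1--R4 \emph{nominal}. A \emph{counter game} is any game with these players and strategies in which every unit cost, in every profile, differs from the nominal one by at most $g^{-h-4}$ times the base cost of the player.

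In its \emph{initial profile} $S^{(0)}$, blocks $-2$ and $-1$ of every level are entirely on, all other blocks are entirely off, and all pointer players use strategy $0$.
\end{definition}

\subsubsection{Runtime analysis of counter games}

In this subsection and in the appendix, $O(\cdot)$ denotes a term of either sign whose implied constant depends only on $d$ and $\epsilon$. Likewise, ``sufficiently large'' refers to a bound that depends only on $d$ and $\epsilon$. We first compute the costs.

\begin{lemma}\label{le:cost}
Let $g$ be sufficiently large. Every pad lies between $0.95$ and $1$ times the base cost of its group. The latencies of a strategy at maximum loads sum to $O(1)$ times the base cost. In a counter game, a player of a domino $X$ in block $j$ of level $\ell$, served by $P$, has
\begin{align}
\uc(\off)&=V_\ell+\sigma_XG_X+(\alpha-1)(V_\ell+\sigma_X/4)\,\pi_P(j)^d+O(\sigma_X/g),\label{eq:off}\\
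\uc(\on)&=V_\ell+\sigma_XG_X+\alpha V_\ell\,\pi_P(j+3)^d+O(\sigma_X/g).\label{eq:on}
\end{align}
A pointer player of level $\ell<L$ has
\begin{equation}\label{eq:ptr}
\uc(i)=V'_\ell\Big(1+2\alpha\big[(1-z_{\ell+1,ih-1})^d+z_{\ell+1,(i+1)h}^d+z_{\ell+1,(i+m)h}^d\big]+O(1/g)\Big),
\end{equation}
and one of level $L$ has $\uc(0)=V'_L(1+O(1/g))$.
\end{lemma}

Call a pointer strategy \emph{cheap} if the three fractions raised to the power $d$ in \eqref{eq:ptr} are all at most $\delta$, and \emph{expensive} if one of them is at least $1-\delta$. The only strategy on level $L$ counts as cheap. Lemma~\ref{le:cost} gives the following switching rules.

\begin{lemma}\label{le:rules}
Let $g$ be sufficiently large. In a counter game, let $X$ lie in block $j$ of level $\ell$ and be served by $P$.
\begin{itemize}
\item[a.] If a player of $X$ has an $\alpha$-move to $\on$, then $G_X<1/2$ and $\pi_P(j)\ge1-\delta$.
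\item[b.] If $G_X\le0$ and $\pi_P(j)=1$, then every player of $X$ who is off has an $\alpha$-move.
\item[c.] If a player of $X$ has an $\alpha$-move to $\off$, then $\pi_P(j+3)>\delta$.
\item[d.] If $\pi_P(j+3)=1$, then every player of $X$ who is on has an $\alpha$-move.
\item[e.] If $\min\{\pi_P(j),\pi_P(j+3)\}\le\delta$, then every player of $X$ has a strategy of unit cost at most $\frac54V_\ell$.
\item[f.] For a pointer player of level $\ell$, a cheap strategy has unit cost at most $\frac54V'_\ell$, and an expensive one has unit cost more than $\alpha\cdot\frac54V'_\ell$.
\end{itemize}
\end{lemma}

We now fix $g=g(d,\epsilon)$ so that Lemmas~\ref{le:cost} and~\ref{le:rules} apply. It is important that $g$ does not depend on $h$.

To follow an $\alpha$-run from $S^{(0)}$, we keep an integer $H_\ell$, the \emph{head}, for each level. It is initially $0$, and it increases by one whenever a player of the domino $(\ell,H_\ell+1)$ switches on. Heads are not reduced modulo $6Q$, so the run has at least $H_0$ steps. The \emph{phases} are $p_L=0$ and $p_\ell=\lceil(H_{\ell+1}-2)/h\rceil$ for $\ell<L$. Equivalently,
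\begin{equation}\label{eq:phase}
(p_\ell-1)h+3\le H_{\ell+1}\le p_\ell h+2 .
\end{equation}
We will show that every level $\ell$ has the following properties, where $p=p_\ell$ and $H=H_\ell$.

\begin{description}
\item[I1.] $pQ\le H\le(p+1)Q$.
\item[I2.] $z_{\ell,n}\ge1-\delta$ for $(p-2)Q<n\le\max\{pQ,H-1\}$.
\item[I3.] $z_{\ell,n}\le\delta$ for $H<n\le H+3Q$.
\item[I4.] Every pointer $P$ of level $\ell$ has $\pi_P(p-2)+\pi_P(p-1)+\pi_P(p)\ge1-\delta$. If $P$ serves a domino $(\ell,n)$ with $pQ<n\le H$, then even $\pi_P(p-1)+\pi_P(p)\ge1-\delta$.
\item[I5.] If $\ell<L$ and $H_{\ell+1}>ph$, then $H=(p+1)Q$ and $z_{\ell,H}\ge1-\delta$.
\end{description}

The first three properties determine where the pointers of the level below can go.

\begin{lemma}\label{le:ptr}
Let $\ell<L$ and $t=p_\ell$, and let level $\ell+1$ satisfy I1--I3. For the pointers of level $\ell$, one of the strategies $t-1$ and $t$ is cheap, and all strategies other than these two are expensive. If $z_{\ell+1,th-1}$ and $z_{\ell+1,th}$ are both at least $1-\delta$, then $t$ is cheap and $t-1$ is expensive.
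\end{lemma}

The next two lemmas say that a selection rule can neither skip a part of the count nor bring it to an early stop.

\begin{lemma}\label{le:inv}
Properties I1--I5 hold on all levels throughout every $\alpha$-run from $S^{(0)}$.
\end{lemma}

\begin{lemma}\label{le:live}
If an $\alpha$-run from $S^{(0)}$ ends in an $\alpha$-equilibrium, then at its end $H_\ell=(p_\ell+1)Q$ for all $\ell$.
\end{lemma}

We collect the outcome in Theorem~\ref{th:counter}.

\begin{theorem}\label{th:counter}
Every counter game $\Gamma$ whose parameters fulfill Condition~\ref{con:par}, with $g$ as fixed above, has $T_\alpha(\Gamma,S^{(0)})\ge m^{L+1}$. Moreover, in every profile of every $\alpha$-run from $S^{(0)}$, each player has a strategy whose unit cost is at most $\frac54$ times her base cost.
\end{theorem}

\begin{proof}
At the end of a run that reaches an $\alpha$-equilibrium, Lemma~\ref{le:live} gives $p_{\ell-1}=m(p_\ell+1)$ for $1\le\ell\le L$. Hence $p_0\ge m^L$ and $H_0=(p_0+1)Q\ge m^{L+1}$.

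For pointers, the second claim follows from Lemmas~\ref{le:inv}, \ref{le:ptr} and~\ref{le:rules}f. For a domino in block $j$ of level $\ell$, one of $j$ and $j+3$ is congruent modulo $6$ to $p_\ell+1$, $p_\ell+2$ or $p_\ell+3$. By I4, Lemma~\ref{le:rules}e applies.
\end{proof}

\subsection{Runtimes with a common strategy set}

In the rest of Section~\ref{se:main}, a \emph{constant} is a positive number that depends only on $d$, $\epsilon$ and $\eta$.

To make a counter game symmetric, we must keep players away from each other's strategies. A second user of equal weight raises a latency by a factor of at most $2^d$, so we cannot make a foreign strategy prohibitively costly. We rely instead on the factor $\frac54$ in Theorem~\ref{th:counter}, and we give larger weights to players with larger base costs.

\begin{theorem}[Particular case]\label{th:sym}
For all $d\ge1$ and $\epsilon,\eta\in(0,1)$ there is a constant $C$ with the following property. Let $W\ge C$, let $N\ge C\log W$ be an integer, and let $\alpha$ satisfy \eqref{eq:alpha}. Then there are a symmetric $N$-player game $\Gamma$ fulfilling Conditions~\ref{con:w}--\ref{con:c} and a profile $S^{(0)}$ with
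\[
T_\alpha(\Gamma,S^{(0)})\ge N\cdot W^{d+1-\eta}.
\]
The game has at most $CN$ resources and $CN$ strategies, and its positive coefficients lie in $[1,W^C]$. There is also such a game for which the bound holds with $\hat\Gamma$ in place of $\Gamma$.
\end{theorem}

\begin{proof}
\emph{Parameters.} Put $\beta=\lceil(16g^{14}Q)^{1/(d+1)}\rceil$ and $\tau=\beta^d/16$. Then
\[
16g^{14}Q\le\beta^{d+1}\le2^{d+5}g^{14}Q .
\]
As $Q=h2^h$ and $m=2^h$, a large constant $h$ gives both $\beta^{d+1}\le Q^2$ and $m\ge\beta^{d+1-\eta/2}$. In particular, Condition~\ref{con:par} holds.

\emph{Weights.} Give the dominoes of level $\ell$ \emph{rank} $2\ell$ and its pointers rank $2\ell+1$. Let $V^{(r)}$ be the base cost of rank $r$. By \eqref{eq:par}, $V^{(r+1)}\ge2V^{(r)}$. Define
\[
\omega_r=\big(4^r\,V^{(r)}/V_0\big)^{1/d}\ge1,\qquad\text{so that}\qquad\omega_{r+2}=(16\tau)^{1/d}\omega_r=\beta\omega_r .
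\]
Masses also grow by the factor $\beta$ per level. So for a group of mass $M$ and rank $r$, the number $M/(M_0\omega_r)$ lies between two constants.

Let $1/\theta\ge2d$ be a large constant integer, and choose a constant $M_0$ such that always $M/\omega_r\ge1/\theta$. Divide the group into $\lfloor M/\omega_r\rfloor$ players of equal weight $w$. Then $\omega_r\le w\le(1+\theta)\omega_r$, and so
\begin{equation}\label{eq:weights}
\omega_r^d\le w^d\le2\omega_r^d,\qquad w\le\theta M .
\end{equation}
Each level has a constant number of players, and all weights lie in $[1,C_1\beta^L]$ for a constant $C_1$. Let $L$ be the largest integer with $C_1\beta^L\le W$. For large $C$ we have $L\ge1$, and the game has $n_0\le C_2\log W\le N$ players for a constant $C_2$.

\emph{Symmetrization.} Take $\lfloor N/n_0\rfloor$ disjoint copies of this game, each in its initial profile. Write $V_u$ for the base cost of player $u$. Lower every pad by $0.9$ times the base cost of its group; it stays positive by Lemma~\ref{le:cost}. Add to all strategies of each player $u$ a new resource, her \emph{tag}, with latency $a_ux^d$. We choose $a_u$ so that the tag has latency $0.9V_u$ when $u$ is its only user. That is, $a_uw_u^d=0.9V_u$ for the claim on $\Gamma$, and $d!\,a_uw_u^d=0.9V_u$ for the claim on $\hat\Gamma$. Fill up to $N$ players with players of rank $0$ and weight $1$, each having one strategy that consists of a tag alone.

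Call the strategies defined so far for a player her \emph{own}. The common strategy set consists of the own strategies of all players.

If all players are restricted to their own strategies, then each copy is a counter game. Indeed, in $\Gamma$ the unit costs are nominal. In $\hat\Gamma$ we apply Lemma~\ref{le:psi} to each resource other than a tag, with $\bar x$ its maximum load. By \eqref{eq:weights} and Lemma~\ref{le:cost}, the total error for $u$ is $O(\theta)V_u$. This is at most $g^{-h-4}V_u$ if $\theta$ is small enough.

Suppose that all players use own strategies, and that $u$ deviates to a strategy of $v\ne u$. She then shares the tag of $v$ with $v$. In either game her unit cost is at least
\[
0.9\,V_v\big(1+(w_u/w_v)^d\big).
\]
If $v$ has a higher rank than $u$, this is at least $1.8V_u$. If the ranks are equal, it is at least $1.35V_u$ by \eqref{eq:weights}. If $v$ has a lower rank, then \eqref{eq:weights} gives $(w_u/w_v)^d\ge2V_u/V_v$, and it is again at least $1.8V_u$.

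All three bounds exceed $\frac54V_u$. By induction along a run and the second claim of Theorem~\ref{th:counter}, every best response is therefore an own strategy. So an $\alpha$-run of the symmetric game interleaves $\alpha$-runs of the copies. If it ends in an $\alpha$-equilibrium, so does each of these runs. By Theorem~\ref{th:counter} and $\beta^{L+1}>W/C_1$, its length is at least
\[
\Big\lfloor\frac N{n_0}\Big\rfloor m^{L+1}\ge\frac{N}{2C_2\log W}\Big(\frac W{C_1}\Big)^{d+1-\eta/2}\ge N\cdot W^{d+1-\eta}
\]
for $W\ge C$ and large $C$.

Finally, there are at most constantly many resources and own strategies per player. All positive coefficients lie between $V_0C_3^{-L}$ and $V_0C_3^{L}$ for a constant $C_3$, and $L\le\log W$. We choose the common scale $V_0$ so that the smallest of them is $1$.
\end{proof}

In these games $\log c_{\max}=O(\log(NW))$. So \eqref{eq:ubsym} exceeds the lower bound by a factor of only $O(W^\eta\log(NW))$.

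\subsection{Runtimes with arbitrary strategy sets}

Condition~\ref{con:par} asks that the product of mass and base cost grow by a factor of $g^{14}Q$ per level. This growth may come from larger loads or from larger coefficients, in any proportion. That freedom lets us use up all four parameters of \eqref{eq:ubgen} at once.

\begin{theorem}[General case]\label{th:gen}
For all $d\ge1$ and $\epsilon,\eta\in(0,1)$ there is a constant $C$ with the following property. Let $N,E,A,W$ be positive integers, put $R=E\cdot A\cdot(NW)^{d+1}$, and assume that $\min\{N,E\}\ge C\log(2R)$. Let $\alpha$ satisfy \eqref{eq:alpha}. Then there are a game $\Gamma$ and a profile $S^{(0)}$ with
\[
T_\alpha(\Gamma,S^{(0)})\ge R^{1-\eta}\qquad\text{and}\qquad T_\alpha(\hat\Gamma,S^{(0)})\ge R^{1-\eta}.
\]
The game has $N$ players with weights in $\{1,\dots,W\}$, and $E$ resources with latencies $a_ex^d$, where $a_e\in\{1,\dots,A\}$.
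\end{theorem}

\begin{proof}
\emph{Parameters.} Put $Z=4^{d+2}g^{14}Q$, and choose a constant $h$ so large that $2Z\le Q^2$ and $m\ge Z^{1-\eta}$. Let $L=\lfloor\log R/\log Z\rfloor$. Then
\begin{equation}\label{eq:length}
m^{L+1}\ge Z^{(1-\eta)(L+1)}\ge R^{1-\eta}.
\end{equation}
Since $R\ge N\ge C$, a large $C$ makes $L$ exceed any given constant. In particular, we may assume that $Z\le R^{1/L}\le2Z$. Define
\[
\beta=\max\big\{1,\lfloor\tfrac12(NW)^{1/L}\rfloor\big\},\qquad\gamma=\max\big\{1,\lfloor\tfrac12(EA)^{1/L}\rfloor\big\},\qquad\tau=\gamma\beta^d .
\]
For $y\ge1$ we have $y/4\le\max\{1,\lfloor y/2\rfloor\}\le y$. Hence $g^{14}Q\le\beta\tau\le2Z\le Q^2$. As $1\le\beta\le\tau$, Condition~\ref{con:par} follows.

Let $1/\theta$ be a large constant integer, and put $M_0=g^{h+7}/\theta$. All masses are then integer multiples of $1/\theta$.

\emph{Conversion to monomials.} We modify the construction in four steps.

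\begin{description}
\item[Step 1.] Replace a pad of latency $K$ in a group of mass $M$ by one of latency $K(1+\theta x/M)^d$. Every latency now has the form $\kappa_e(b_e+x)^d$, where $b_e\ge0$ is an integer multiple of $1/\theta$. Assign each resource to the lowest level that uses it; it is used by at most two adjacent levels. Each level has at most constantly many groups and resources. On level $\ell$, the masses and the numbers $b_e$ are at most a constant times $\beta^\ell$. Since $V_\ell/M_\ell^d=\gamma^\ell V_0/M_0^d$, the number $\kappa_e/(\gamma^\ell V_0)$ lies between two constants.

\item[Step 2.] Choose a constant $V_0$ such that all $\kappa_e\ge1/\theta$, and round every $\kappa_e$ up to an integer.

\item[Step 3.] If $b_e>0$, add a group of mass $b_e$ whose only strategy is $\{e\}$. Give $e$ the latency $\kappa_ex^d$. Then replace $e$ in all strategies by $\lceil\kappa_e/A\rceil$ resources whose coefficients lie in $\{1,\dots,A\}$ and sum to $\kappa_e$. This step changes no unit cost of a domino or pointer.

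\item[Step 4.] Divide each group of mass $M$, including the added ones, into players of integer weight at most $\min\{W,\theta M\}$. At most $M/W+1/\theta+1$ players suffice.
\end{description}

Steps 1 and 2 multiply each latency by a factor between $1$ and $(1+\theta)^{d+1}$ at all possible loads. By Step 4, Lemma~\ref{le:psi} applies to each resource, with $\bar x$ its maximum load including the added group. By Lemma~\ref{le:cost}, the unit costs in the resulting game and in its $\Ps$-game thus differ from the nominal ones by $O(\theta)$ times the base cost. For small $\theta$, both are counter games, apart from the added players, who cannot move. Theorem~\ref{th:counter} and \eqref{eq:length} give the two lower bounds.

\emph{Size.} We have $\beta^L\le\max\{1,NW/2^L\}$ and $\gamma^L\le\max\{1,EA/2^L\}$. So, for a constant $C_4$, the numbers of players and of resources are at most
\[
C_4(L+1)\big(N/2^L+2\big)\qquad\text{and}\qquad C_4(L+1)\big(E/2^L+2\big).
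\]
For large $C$ we have $C_4(L+1)/2^L<1/2$. As $L+1\le\log(2R)$, we also have $2C_4(L+1)\le\frac12\min\{N,E\}$. Hence there are fewer than $N$ players and fewer than $E$ resources. Add the missing resources with latency $x^d$, and the missing players with weight $W$ and one of these new resources as their only strategy.
\end{proof}

\begin{corollary}\label{cor}
Fix $d\ge1$ and $\epsilon,\eta\in(0,1)$. Consider $\alpha$ best response dynamics, on the game or on its $\Ps$-game, with $\alpha$ as in \eqref{eq:alpha}, any selection rule, and a worst-case initial profile.
\begin{itemize}
\item[a.] If the runtime under Conditions~\ref{con:w}--\ref{con:c} is $O(N^{k_1}W^{k_2}E^{k_3}A^{k_4})$, then $k_1,k_2\ge d+1$ and $k_3,k_4\ge1$.
\item[b.] For all large $N$, there is an unweighted $N$-player game with $O(\log N)$ resources, all of latency $x^d$, on which the runtime is at least $N^{d+1-\eta}$.
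\item[c.] For all large $N$, there is a symmetric $N$-player game with weights and positive coefficients in $[1,2^N]$ on which the runtime is $2^{\Omega(N)}$.
\end{itemize}
\end{corollary}

\begin{proof}
For a, let one of the four parameters be $n\to\infty$. Among the other three, set $A$ and $W$ to $1$, and $N$ and $E$ to $\lceil\log^2n\rceil$. Then Theorem~\ref{th:gen} applies for every $\eta$ once $n$ is large. For b, apply Theorem~\ref{th:gen} with $\eta/(d+1)$ in place of $\eta$, with $A=W=1$, and with $E=\lceil C(d+3)\log N\rceil$. For c, apply Theorem~\ref{th:sym} with $W=2^{N/C}$.
\end{proof}

\section{Summary}\label{se:summary}

For fixed $d$ and $\epsilon$, the exponents of $N$, $E$, $A$ and $W$ in the bounds \eqref{eq:ubsym} and \eqref{eq:ubgen} of \citet{Ren2022} are optimal. This holds for both of their algorithms, and it remains true under any other choice of the moving player. A substantially faster method must therefore choose its initial profile, vary its threshold, or leave best response dynamics.

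We have not determined the optimal dependence on $\epsilon$, or the factors that depend on $d$ alone, and our games are not network games. We also leave open whether some other algorithm computes a $\frac{\rho}{1-\epsilon}$-approximate pure Nash equilibrium in time $f(d,A,W,\epsilon)$ times a fixed polynomial in the input length.

\appendix
\section{Appendices: Mathematical Proofs}

\subsection{Proof of Lemma~\ref{le:psi}}

Put $w=\theta\bar x$. As formal power series in $y$,
\[
\sum_{k\ge0}\Ps_k(U)\frac{y^k}{k!}=\prod_{a\in U}\frac1{1-ay}=\exp\Big(\sum_{r\ge1}\frac{y^r}{r}\sum_{a\in U}a^r\Big).
\]
The inner sum equals $x$ for $r=1$, and it lies in $[0,xw^{r-1}]$ for all $r$. So the series lies, coefficient by coefficient, between $\exp(xy)$ and $(1-wy)^{-x/w}$. This means that
\[
x^k\le\Ps_k(U)\le x(x+w)\cdots(x+(k-1)w).
\]
Hence $c_e(x)\le\hat c_e(U)\le c_e(x+dw)$. By convexity of $c_e$,
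\[
c_e(x+dw)-c_e(x)\le c_e\big((1+d\theta)\bar x\big)-c_e(\bar x)\le\big((1+d\theta)^d-1\big)c_e(\bar x).
\]
\hfill$\square$

\subsection{Proof of Lemma~\ref{le:cost}}

We go through the resources. Each estimate holds for all loads that can occur, including the maximum load.

\textbf{Wires.} A wire of an input $(Y,s,\lambda)$ of $X$ has load $\mu_X+y\mu_Y$, where $y\mu_Y$ is the mass of its bundle in state $s$. Thus $0\le y\le g^{-2}$, and its latency is
\begin{equation}\label{eq:wire}
\frac{\lambda\sigma_Xg}d\Big(1+\frac yg\Big)^d=\lambda\sigma_X\Big(\frac gd+y+O(g^{-5})\Big).
\end{equation}
A player of $X$ uses all $g^2$ wires of this input, and their numbers $y$ sum to the value $f$ of the input. She pays their idle latencies, which total $O(g^3\sigma_X)$, plus $\lambda\sigma_Xf+O(\sigma_Xg^{-3})$. The sum of $\lambda f$ over the inputs of $X$ is $G_X+3$ if $X$ has position $1$, and $G_X$ otherwise.

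A player of $Y$ uses at most one wire for each input in which $Y$ occurs. Let $Y$ lie on level $\ell$. It occurs at most once as a predecessor, with $\sigma_X\le g\sigma_Y$. It occurs once as an opposite and at most once as a successor, with $\sigma_X\le\sigma_Y$ in both cases. If it is last in its block and $\ell<L$, it also occurs in $m$ acknowledgements, each with $\sigma_X=\tau g^{1-h}\sigma_Y$. By \eqref{eq:par}, all these $\sigma_X$ sum to at most $4g\sigma_Y$. By \eqref{eq:wire}, the player pays idle latencies of total $O(g^2\sigma_Y)$ on these wires, plus $O(\sigma_Y/g)$.

\textbf{Pads.} By the above, the amount subtracted from $V_\ell$ in a pad of $X$ is $O(g^3\sigma_X)=O(V_\ell/g)$. This proves the claim on pads. The pad and the wires of either strategy of $X$ together cost $V_\ell+\sigma_XG_X+O(\sigma_X/g)$.

\textbf{Controls.} If $X$ has position $k$, each of its groups has mass
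\[
g^{k-h-7}M_\ell=\frac{\sigma_X}{gV_\ell}\cdot B_\ell .
\]
So on its two controls, $x/B_\ell$ differs from $\pi_P(j)$ and from $\pi_P(j+3)$, respectively, by at most $\sigma_X/(gV_\ell)$. This gives the third terms of \eqref{eq:off} and \eqref{eq:on} up to $O(\sigma_X/g)$. A pointer strategy contains at most $4g^7Q/\beta$ controls, each of latency $O(V_\ell)$. By Condition~\ref{con:par}, they total $O(g^{-7}\tau V_\ell)=O(V'_\ell/g)$.

\textbf{Penalties.} The domino $Y$ of a penalty resource has position $h-1$ or $h$ on level $\ell+1$. Thus $\mu_Y\ge M_{\ell+1}/g$ and $\sigma_Y\ge g^{-5}V_{\ell+1}=gV'_\ell$. The pointers of level $\ell$ have total mass $g^{-2}M_{\ell+1}\le\mu_Y/g$. So the latency is $2\alpha V'_\ell(f^d+O(1/g))$, where $f$ is the fraction of $Y$ that uses the resource. This gives the bracket in \eqref{eq:ptr}. A player of $Y$ uses at most one penalty resource and pays $O(V'_\ell)=O(\sigma_Y/g)$ for it.

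Summing these contributions proves the bound at maximum loads and the formulas for nominal costs. The fractions in the formulas for a player never involve her own domino or pointer, so her deviation does not change them. Finally, the error allowed in Definition~\ref{de:counter} is at most $\sigma_X/g$ for a player of $X$, and at most $V'_\ell/g$ for a pointer player. \hfill$\square$

\subsection{Proof of Lemma~\ref{le:rules}}

Write $V=V_\ell$, $\sigma=\sigma_X$, $G=G_X$, $a=\pi_P(j)$ and $b=\pi_P(j+3)$. We have $a+b\le1$, $\sigma\le g^{-4}V$, $-3\le G\le3/\delta$ and $\alpha-1\ge\epsilon$. By \eqref{eq:off} and \eqref{eq:on},
\[
\uc(\off)-\alpha\,\uc(\on)=(\alpha-1)\big[(V+\sigma/4)a^d-V-\sigma G\big]-\alpha^2Vb^d+O(\sigma/g).
\]
If this is positive, then $(V+\sigma/4)a^d>V+\sigma G+O(\sigma/g)$. As $a\le1$, we get $G<1/4+O(1/g)<1/2$. As $G\ge-3$, we get $a\ge a^d>(V-4\sigma)/(V+\sigma/4)\ge1-\delta$. This proves a. If $G\le0$ and $a=1$, then $b=0$, and the difference is at least $(\alpha-1)\sigma/4+O(\sigma/g)>0$. This proves b.

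In the other direction,
\[
\uc(\on)-\alpha\,\uc(\off)=V\big[\alpha b^d-(\alpha-1)-\alpha(\alpha-1)a^d+O(1/g)\big].
\]
If $b\le\delta$, the bracket is at most $-\frac34(\alpha-1)+O(1/g)<0$ by \eqref{eq:delta}. If $b=1$, then $a=0$, and the bracket is $1+O(1/g)>0$. This proves c and d.

If $\min\{a,b\}\le\delta$, then one of \eqref{eq:off} and \eqref{eq:on} is at most $V(1+\alpha\delta+O(1/g))\le\frac54V$, which is e. By \eqref{eq:ptr} and \eqref{eq:delta}, a cheap strategy has unit cost at most $V'_\ell(\frac98+O(1/g))$, and an expensive one has unit cost at least $V'_\ell(1+\frac32\alpha+O(1/g))$. This gives f. \hfill$\square$

\subsection{Proof of Lemma~\ref{le:ptr}}

Write $p=p_{\ell+1}$, $H=H_{\ell+1}$ and $z_n=z_{\ell+1,n}$. By I1, $pm\le t\le(p+1)m$. Properties I2 and I3, together with \eqref{eq:phase} and $h\ge4$, give
\begin{align}
z_{ih-1},\,z_{ih}&\ge1-\delta&&\text{for }(p-2)m<i\le t-1,\label{eq:high}\\
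z_{ih-1},\,z_{ih}&\le\delta&&\text{for }t+1\le i\le(p+3)m.\label{eq:low}
\end{align}
Represent the strategies by the integers $i$ with $(p-3)m<i\le(p+3)m$. The three fractions of strategy $i$ are $1-z_{ih-1}$, $z_{(i+1)h}$ and $z_{(i+m)h}$.

If $i\ge t+1$, the first is at least $1-\delta$ by \eqref{eq:low}. If $(p-2)m\le i\le t-2$, the second is at least $1-\delta$ by \eqref{eq:high}. If $i<(p-2)m$, the third is at least $1-\delta$ by \eqref{eq:high}. So all strategies other than $t-1$ and $t$ are expensive.

By \eqref{eq:high} and \eqref{eq:low}, all fractions of strategy $t-1$ are at most $\delta$, except possibly $z_{th}$. Likewise, all fractions of strategy $t$ are at most $\delta$, except possibly $1-z_{th-1}$. This proves the last claim of the lemma. If $H<th$, then $z_{th}\le\delta$ by I3, and $t-1$ is cheap. If $H\ge th$, then $z_{th-1}\ge1-\delta$ by I2, and $t$ is cheap. \hfill$\square$

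\subsection{Proof of Lemma~\ref{le:inv}}

In $S^{(0)}$ all heads and phases are $0$, and I1--I5 hold. Assume that they hold before an $\alpha$-step of a player of level $\ell$. Write $p=p_\ell$, $H=H_\ell$ and $z_n=z_{\ell,n}$ for the values before the step. The step does not change $p$.

By I4, every pointer $P$ of level $\ell$ has $\pi_P(j)\le\delta$ for $j=p+1,p+2,p+3$. By Lemma~\ref{le:rules}a and c, players of this level can thus switch on only in blocks $p-2,p-1,p$, and off only in blocks $p+1,p+2,p+3$.

\textbf{Case 1: a pointer player moves.} Then $\ell<L$. By Lemmas~\ref{le:ptr} and~\ref{le:rules}f, her best response is $p-1$ or $p$. Neither sum in I4 decreases, and the other properties are not affected.

\textbf{Case 2: a domino player switches off.} No head changes, and I3 is preserved. The lower bounds in I2 and I5 concern only blocks $p-2,p-1,p$, so they are preserved as well.

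In the remaining cases a player of $X=(\ell,n)$ switches on, and we may take $(p-2)Q<n\le(p+1)Q$.

\textbf{Case 3: $n\le H$.} As $n+6Q>(p+4)Q\ge H+3Q$, the domino $X$ is none of those in I3. So no head changes, and all properties are preserved.

\textbf{Case 4: $n>H$.} By I3, $z_{n+1}\le\delta$. Lemma~\ref{le:rules}a gives $G_X<1/2$, and hence
\begin{equation}\label{eq:D}
D_X<\delta\,(1/2+3\delta)\le\delta .
\end{equation}
If $n\ge H+2$, then $X$ is not first in its block, and $D_X\ge1-z_{n-1}\ge1-\delta$ by I3. This contradicts \eqref{eq:D}. So $n=H+1$, and $n$ is the new head.

Consider level $\ell$. Property I1 holds as $n\le(p+1)Q$. Property I2 has a new requirement only if $X$ is not first in its block, namely $z_{n-1}\ge1-\delta$. The only new requirement in I3 is $z_{n+3Q}\le\delta$. Both follow from \eqref{eq:D}. The pointer $P$ serving $X$ has $\pi_P(p)\ge1-\delta$ by Lemma~\ref{le:rules}a, which gives I4. The hypothesis of I5 was false, since $H<(p+1)Q$, and it remains false.

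The only other level whose properties involve $H_\ell$ is $\ell-1$, if $\ell\ge1$. Let $t$ be its phase before the step. By \eqref{eq:phase}, its properties are affected only if $n=th+1$ or $n=th+3$.

If $n=th+1$, the hypothesis of I5 on level $\ell-1$ becomes true. Here $X$ is first in stage $t$, so \eqref{eq:D} gives $z_{\ell-1,(t+1)Q}>1-\delta$. By I1 and I3, this forces $H_{\ell-1}=(t+1)Q$. Thus I5 holds.

If $n=th+3$, the phase of level $\ell-1$ becomes $t+1$. Before the step, I5 gave $H_{\ell-1}=(t+1)Q$ and $z_{\ell-1,(t+1)Q}\ge1-\delta$. Together with the old I2, this yields I1 and I2 for the new phase. Property I3 is unchanged. Every pointer $P$ of level $\ell-1$ serves a domino of block $t$, so the old I4 gives $\pi_P(t-1)+\pi_P(t)\ge1-\delta$. This implies the first part of the new I4, whose second part is vacuous. The hypothesis of the new I5 is false, as $th+3\le(t+1)h$. \hfill$\square$

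\subsection{Proof of Lemma~\ref{le:live}}

Consider the final profile. It has no $\alpha$-moves, and it satisfies I1--I5 by Lemma~\ref{le:inv}. Call level $\ell$ \emph{aligned} if $\pi_P(p_\ell)=1$ for all its pointers $P$. We prove the following claim by induction on $\ell=0,\dots,L$.

\begin{quote}
If level $\ell$ is aligned, then $z_{\ell,(p_\ell+1)Q}=1$, and, if $\ell\ge1$, level $\ell-1$ is aligned.
\end{quote}

This suffices. Level $L$ is aligned by construction, so all levels are. Then I1 and I3 force $H_\ell=(p_\ell+1)Q$.

Let level $\ell$ be aligned. Write $p=p_\ell$, $H=H_\ell$, $z_n=z_{\ell,n}$ and $t=\lceil(H-2)/h\rceil$. Then $pm\le t\le(p+1)m$, and $t=p_{\ell-1}$ if $\ell\ge1$. By Lemma~\ref{le:rules}d, block $p+3$ is entirely off. So the opposite inputs of the dominoes in block $p$ have value $0$. By Lemma~\ref{le:rules}b, every domino of block $p$ with guard at most $0$ is entirely on. Applying this to the positions of a stage in turn, we obtain:
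\begin{equation}\label{eq:star}
\text{a stage of block $p$ is entirely on if its first domino has guard at most $0$.}
\end{equation}

\textbf{Step 1: if $t>pm$, then stage $t-1$ is entirely on.} This stage lies in block $p$. Its first domino $X$ has index $n=(t-1)h+1$, and $H\ge n+2$. By I2, both $z_{n-1}$ and $z_{n+1}$ are at least $1-\delta$. If $\ell\ge1$, then I2 on level $\ell-1$ gives $z_{\ell-1,tQ}\ge1-\delta$. Hence $D_X\le2\delta$ and $G_X\le2-3(1-\delta)\le0$. Now \eqref{eq:star} applies.

\textbf{Step 2: if $\ell\ge1$, then level $\ell-1$ is aligned and $z_{\ell-1,(t+1)Q}=1$.} Both $z_{th-1}$ and $z_{th}$ are at least $1-\delta$. This follows from Step 1 if $t>pm$, and from I2 if $t=pm$. By Lemma~\ref{le:ptr}, strategy $t$ is cheap for the pointers of level $\ell-1$, and all other strategies are expensive. By Lemma~\ref{le:rules}f, a player on any other strategy would have an $\alpha$-move. So level $\ell-1$ is aligned, and the induction hypothesis gives $z_{\ell-1,(t+1)Q}=1$.

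\textbf{Step 3: $t=(p+1)m$.} Otherwise stage $t$ lies in block $p$. Let $X$ be its first domino. If $X$ has a predecessor input, then $t>pm$, and this input has value $0$ by Step 1. If $X$ has an acknowledgement input, it has value $0$ by Step 2. So $D_X=0$ and $G_X\le0$, and \eqref{eq:star} gives $z_{th+3}=1$. But $H<th+3\le H+h$, which contradicts I3.

By Steps 3 and 1, the last stage of block $p$ is entirely on. In particular $z_{(p+1)Q}=1$. Together with Step 2, this proves the claim. \hfill$\square$

\end{document}
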